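# A Sharp √(1+κ) Approximation Threshold for the Poisoning Sensitivity of Strongly Regular Constrained Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exposure of a constrained learning model to small data perturbations is measured by the largest norm of the semi-derivative of its solution, and by the Lipschitz modulus of that solution. Both are maxima over exponentially many active sets. This paper determines how well they can be approximated in polynomial time. We assume linear independence of the active constraints and the strong second-order condition, and we measure model changes in the Hessian norm. Let $\kappa$ be the condition number of the Gram matrix of the active inequalities with zero multiplier. One eigenvalue computation, built from two ordinary Jacobians, approximates both measures within $\sqrt{1+\kappa}$ and finds an attack direction with the same guarantee. For every fixed $\kappa>1$, any smaller factor is NP-hard for either measure, even for quadratic programs with identity Hessian. We also prove that the sensitivity of a linear SVM to perturbations of a given subset of its points is NP-hard to approximate within any constant. For model-targeted attacks whose target need not be attainable, finding a descent direction is NP-hard even when a steep one exists.

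**Keywords:** Data poisoning attack; Lipschitz continuity; Semi-derivative; Hardness of approximation

## Nomenclature

| Symbol | Meaning |
|---|---|
| $x,\ \bar x,\ h$ | data, pristine data, perturbation direction |
| $\hat y(x)$ | solution of the learning model |
| $s(h)$ | semi-derivative of $\hat y$ at $\bar x$ along $h$ |
| $\mathrm{clm},\ \mathrm{lip}$ | calmness modulus and Lipschitz modulus of $\hat y$ at $\bar x$ |
| $I,\ I_0$ | active constraints; active inequalities with zero multiplier |
| $J_0,\ J_1$ | Jacobians with the constraints in $I_0$ dropped, or imposed as equalities |
| $\kappa$ | condition number of the constraints in $I_0$ |
| $U$ | spectral estimate of both moduli |
| $\lVert\cdot\rVert,\ \lVert\cdot\rVert_H$ | Euclidean norm, Hessian norm |
| $v_+$ | coordinatewise positive part of $v$ |

## 1. Introduction

A poisoning attacker edits training data in order to move the model fitted to them. Many models carry inequality constraints. In Intelligent Transportation Systems (ITS), for example, flows are nonnegative and signal timings are bounded. The solution of such a model has kinks where constraints enter or leave the active set, and a gradient does not describe its response there.

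Wang et al. (2025) use the semi-derivative in place of the gradient. For a given perturbation direction, it is the solution of one convex quadratic program. Their attack takes the best direction at each iteration, and they suggest estimating the Lipschitz constant of the model from the largest semi-derivative. Both steps optimize over all directions.

This leaves two questions. The first is whether the most damaging direction, and the Lipschitz constant that a defender would report, can be found without enumerating active sets. The second is how well the largest semi-derivative estimates the Lipschitz constant.

This paper answers both questions under the two regularity conditions that Wang et al. use to obtain the semi-derivative. Model changes are measured in the Hessian norm. The answers depend on one condition number $\kappa$, and not on the number of samples, parameters or constraints.

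- A spectral computation approximates the largest semi-derivative and the Lipschitz modulus within $\sqrt{1+\kappa}$. The two quantities therefore differ by at most this factor, and that bound is sharp (Theorem 2). For strongly convex quadratic programs whose constraints are all linearly independent, the estimate also applies to the global Lipschitz constant.
- For each fixed $\kappa>1$, no polynomial-time algorithm achieves a smaller factor for either quantity unless P = NP (Theorem 3).
- Moving toward a prescribed target is harder. Even for $\kappa=1$, it is NP-hard to distinguish a steep descent direction from the absence of any improving perturbation (Theorem 5). The target here need not be attainable.

The algorithm rests on a sharp inequality for projections onto cones. The lower bound for the semi-derivative rests on a result of separate interest: the elementary factor $1/2$ for nonnegative principal component analysis (PCA) is NP-hard to improve (Theorem 4).

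## 2. Related Works

Gradient-based poisoning differentiates the optimality conditions of the learner (Biggio et al., 2012; Mei and Zhu, 2015). Wang et al. (2024, 2025) introduced Lipschitz and semi-derivative analysis for attacks on constrained ITS models. The underlying sensitivity theory is due to Robinson (1980) and Jittorntrum (1984); see Dontchev and Rockafellar (2009). Subotić et al. (2020) give explicit sensitivity bounds for nonlinear programs. Cánovas et al. (2025) study the Lipschitz modulus of canonically perturbed convex quadratic programs.

The closest complexity result is that of Li et al. (2026), who prove that computing the Lipschitz constant of a strictly convex multi-parametric quadratic program is APX-hard. Related matrix condition measures were already known to resist approximation within exponential factors when no conditioning is assumed (Khachiyan, 1995; Tunçel, 1999). We identify the exact threshold at each level of conditioning, and we also treat the semi-derivative. Testing local optimality in bilevel programs is NP-hard (Vicente et al., 1994), and so is testing whether a two-layer ReLU network takes a positive value (Froese et al., 2025). We use the latter type of problem in Appendix B.3. Theorem 5 strengthens such exact statements to a constant gap.

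Nonnegative PCA is NP-hard to solve exactly (Murty and Kabadi, 1987), and Bandeira et al. (2021) give average-case evidence that its spectral bound is hard to improve. We know of no earlier proof of the sharp worst-case threshold. Our reduction uses Khot's (2002) idea of smoothing Label Cover. It also uses the subspace encoding and decoding of Guruswami et al. (2016) and Briët et al. (2017). The additional step needed here is to control vectors whose Euclidean mass lies on very few vertices.

## 3. Background and Problem Formulation

This section defines the two sensitivity measures and shows why one gradient cannot replace them.

### 3.1. Learning Model and Sensitivity Measures

The victim receives data $x\in\mathbb R^n$ and solves

$$\min_{y\in\mathbb R^p} g_0(x,y)\quad\text{s.t.}\quad g_i(x,y)\le 0\ \ (1\le i\le r),\qquad g_i(x,y)=0\ \ (r<i\le m). \tag{1}$$

All $g_i$ are twice continuously differentiable. Let $(\bar y,\bar\lambda)$ be a KKT pair at $\bar x$, and let $L$ be the Lagrangian. At this point put

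$$H=\nabla^2_{yy}L,\qquad B=\nabla^2_{yx}L,\qquad a_i=\nabla_y g_i,\qquad b_i=\nabla_x g_i .$$

Let $I$ index the active constraints. Let $I_0\subseteq I$ index the active inequalities with $\bar\lambda_i=0$, which we call *degenerate*.

**Assumption 1 (Strong regularity).** The vectors $a_i$, $i\in I$, are linearly independent, and $H$ is positive definite on $M^+=\{z: a_i^\top z=0,\ i\in I\setminus I_0\}$.

Under Assumption 1, the KKT system has a locally unique Lipschitz solution $(\hat y(x),\hat\lambda(x))$, and

$$\hat y(\bar x+h)=\bar y+s(h)+o(\|h\|).$$

Here $s(h)$ is the unique solution of the auxiliary problem

$$\min_z\ \tfrac12 z^\top Hz+z^\top Bh\quad\text{s.t.}\quad a_i^\top z+b_i^\top h\ \begin{cases}=0,& i\in I\setminus I_0,\\ \le 0,& i\in I_0.\end{cases} \tag{2}$$

See Dontchev and Rockafellar (2009, Section 2G).

If $H$ is not positive definite, we add a sufficiently large multiple of $\sum_{i\in I\setminus I_0}a_ia_i^\top$ to it. This makes it positive definite without changing the solution of (2). Model changes are measured by $\|z\|_H=(z^\top Hz)^{1/2}$. For ordinary least squares, this is the size of the change in predictions on the pristine inputs.

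**Definition 1 (Sensitivity measures).** The calmness modulus and the Lipschitz modulus are

$$\mathrm{clm}=\max_{\|h\|=1}\|s(h)\|_H,\qquad \mathrm{lip}=\limsup_{\substack{x,x'\to\bar x\\ x\ne x'}}\frac{\|\hat y(x)-\hat y(x')\|_H}{\|x-x'\|}.$$

The best attack with budget $\delta$ moves the model by $\delta\cdot\mathrm{clm}+o(\delta)$. Clearly $\mathrm{clm}\le\mathrm{lip}$.

In complexity statements, the input is problem (2) with rational coefficients. Approximating a value $v$ within a factor $\rho$ means returning a number in $[v,\rho v]$.

### 3.2. Why a Single Gradient Fails

A gradient method must choose a status for the degenerate constraints. Let $J_0h$ solve (2) when they are all dropped, and let $J_1h$ solve (2) when they are all imposed as equalities. Both are linear in $h$.

Either choice can miss the whole response. Consider the following problems at $\bar x=0$:

$$\min\{\tfrac12y^2: y\ge x\},\qquad \min\{\tfrac12(y-x)^2: y\ge0\}.$$

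Both have $s(h)=h_+$. The first has $J_0=0$, and the second has $J_1=0$.

The two moduli can also be far apart.

**Example 1.** Let $0<\sigma,\eta\le1$, and let $\hat y(x)$ be the Euclidean projection of $(x_1,\eta x_2)$ onto the wedge $|y_1|\le\sigma y_2$. Take $\bar x=0$. Inside the wedge $\partial \hat y_1/\partial x_1=1$, so $\mathrm{lip}=1$. The projections of $(\pm1,0)$ have norm $\sigma/\sqrt{1+\sigma^2}$, so

$$\mathrm{clm}\le (1+\sigma^{-2})^{-1/2}+\eta .$$

## 4. Lipschitz Modulus and Semi-derivative

Problem (2) has up to $2^{|I_0|}$ linear pieces. We show that the two pieces $J_0$ and $J_1$ suffice to attain the best worst-case approximation factor.

### 4.1. Semi-derivative from Two Jacobians

Let $M^-=\{z:a_i^\top z=0,\ i\in I\}$. Let $W$ be the $H$-orthogonal complement of $M^-$ in $M^+$, and let $P$ be the $H$-orthogonal projector onto $W$. The vectors $n_i=PH^{-1}a_i$, $i\in I_0$, are the normals of the degenerate constraints within $W$. They form a basis of $W$.

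**Definition 2 (Condition number).** Let $\Gamma=(n_i^\top Hn_j)_{i,j\in I_0}$. Then $\kappa$ is the infimum of the spectral condition number of $\Delta\Gamma\Delta$ over positive diagonal matrices $\Delta$. If $I_0$ is empty, $\kappa=1$.

Orthogonal normals give $\kappa=1$. Bounds on individual parameters give $\kappa\le\operatorname{cond}(H)$. In Example 1, $\kappa=\sigma^{-2}$.

**Theorem 1.** *Under Assumption 1, put $E(h)=\|J_0h\|_H^2+\|J_1h\|_H^2$. For every $h$,*

$$\frac{2}{1+\kappa}\,E(h)\ \le\ \|s(h)\|_H^2+\|s(-h)\|_H^2\ \le\ \frac{2\kappa}{1+\kappa}\,E(h).$$

*Proof: see Appendix A.2.*

Thus the constraints cannot suppress the responses to both $h$ and $-h$. For $\kappa=1$ the theorem is an identity.

### 4.2. Spectral Approximation

Define

$$Q(h)=\|J_0h\|_H^2+\|PJ_1h\|_H^2,\qquad U^2=\max_{\|h\|=1}Q(h), \tag{3}$$

and let $h^*$ attain the maximum. Since $Q$ is a quadratic form, this is a symmetric eigenvalue problem.

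**Theorem 2.** *Under Assumption 1,*

$$\frac{U}{\sqrt{1+\kappa}}\ \le\ \max\{\|s(h^*)\|_H,\ \|s(-h^*)\|_H\}\ \le\ \mathrm{clm}\ \le\ \mathrm{lip}\ \le\ U .$$

*Proof: see Appendix A.2.*

**Remark.** It follows that $\mathrm{lip}\le\sqrt{1+\kappa}\,\mathrm{clm}$. Example 1 with $\eta\to0$ shows that the constant is sharp for every $\kappa$. If model changes are measured in the Euclidean norm, the approximation factor grows by at most $\sqrt{\operatorname{cond}(H)}$.

For quadratic programs there is a global version, which does not require any constraint to be degenerate at $\bar x$.

**Corollary 1.** *Let $\hat y(x)$, $x\in\mathbb R^n$, minimize $\frac12y^\top Hy+y^\top(Bx+f)$ subject to $a_i^\top y+b_i^\top x\le c_i$, $1\le i\le m$. Suppose that $H$ is positive definite and all the $a_i$ are linearly independent. Define $U,h^*,\kappa$ with $I=I_0=\{1,\dots,m\}$.*

*(i) The global Lipschitz constant of $\hat y$ lies in $[U/\sqrt{1+\kappa},\,U]$.*

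*(ii) For any $\bar x$, let $y_0$ and $y_1$ be the minimizers with the constraints dropped and imposed as equalities, respectively. For every $\delta>0$, one of the perturbations $\pm\delta h^*$ moves the model by at least $\delta U/\sqrt{1+\kappa}-\|y_0-y_1\|_H$.*

*Proof: see Appendix A.2.*

### 4.3. Optimality of the Spectral Approximation

**Theorem 3.** *Fix $\kappa_0\ge1$ and $1\le\rho<\sqrt{1+\kappa_0}$. Consider quadratic programs satisfying Assumption 1 with $H$ the identity and $\kappa\le\kappa_0$.*

*(i) Approximating $\mathrm{clm}$ within $\rho$ is NP-hard. So is finding $h\ne0$ with $\|s(h)\|\ge\mathrm{clm}\,\|h\|/\rho$.*

*(ii) If $\kappa_0>1$, approximating $\mathrm{lip}$ within $\rho$ is NP-hard.*

*(iii) If the bound on $\kappa$ is removed, approximating $\mathrm{lip}$ within $2^{p^c}$ is NP-hard for every fixed $c$.*

*Proof: see Appendices B.2 and B.3.*

The hard instances are positively homogeneous in the data. Hence (i) also applies to the largest model deviation at any finite budget, and (ii) and (iii) also apply to the global Lipschitz constant.

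Part (i) follows from the next theorem. For a nonzero subspace $\mathcal V$ with orthogonal projector $\Pi$, put

$$\nu(\mathcal V)=\max_{\lambda\ge0,\ \|\lambda\|=1}\lambda^\top\Pi\lambda=\max_{v\in\mathcal V,\ \|v\|=1}\|v_+\|^2 .$$

Both expressions are the square of the largest inner product between such a $\lambda$ and such a $v$. Replacing $v$ by $-v$ shows that $\frac12\le\nu\le1$.

**Theorem 4 (Nonnegative PCA).** *For every $0<\varepsilon<1/4$, given a rational subspace $\mathcal V$, it is NP-hard to distinguish $\nu(\mathcal V)\ge1-\varepsilon$ from $\nu(\mathcal V)\le\frac12+\varepsilon$.*

*Proof: see Appendices B.1 and B.2.*

## 5. Consequences for Data Poisoning Attacks

Algorithm 1 in Appendix C implements Theorem 2. It uses two linear KKT systems, one eigenvector and two evaluations of (2). It runs in polynomial time to any prescribed accuracy and does not need to know $\kappa$. The defender obtains a bound on the local sensitivity, and the attacker obtains a direction within $\sqrt{1+\kappa}$ of that bound.

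### 5.1. Support Vector Machines

Hardness persists when the attacker simply edits the features of its own training points, with the perturbation measured in the Frobenius norm.

**Corollary 2.** *Consider hard-margin linear SVMs satisfying Assumption 1, in which all but two specified points may be perturbed. For fixed $\kappa_0>1$, approximating $\mathrm{clm}$ on instances with $\kappa\le\kappa_0$ within any factor below $\sqrt{(1+\kappa_0)/2}$ is NP-hard. Without a bound on $\kappa$, every constant factor is NP-hard.*

*Proof: see Appendix B.2.*

### 5.2. Model-Targeted Attacks

For a target $y^*\ne\bar y$, let $G(x)=\|\hat y(x)-y^*\|$. Semi-derivative descent minimizes $DG(\bar x)(h)$ over unit directions. The sign of the model's movement now matters, so the choice between $h$ and $-h$ in Theorem 2 is no longer available.

**Theorem 5.** *Fix $0<\varepsilon<1/2$. For quadratic programs satisfying Assumption 1 with $H$ the identity, $\kappa=1$ and $\mathrm{lip}=1$, it is NP-hard to distinguish the following cases:*

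*(i) some unit direction has $DG(\bar x)(h)\le-\frac12+\varepsilon$;*

*(ii) $\bar x$ is a global minimizer of $G$.*

*Proof: see Appendix B.4.*

**Remark.** No direction can have slope below $-1$, so case (i) offers almost half of the largest possible speed. Since a proposed direction can be checked by solving (2), finding any descent direction in case (i) is NP-hard. The theorem does not assume an attainable target or a convex $G$. It therefore does not conflict with convergence statements made under those assumptions.

## 6. Concluding Remarks

For strongly regular learners, with model changes measured in the Hessian norm, $\sqrt{1+\kappa}$ is the exact polynomial-time approximation threshold of both sensitivity measures for each $\kappa>1$, unless P = NP. Two ordinary Jacobians attain it.

For nonlinear programs the guarantee is local. Its global version requires all constraints to be linearly independent, which excludes two-sided bounds on one parameter. The lower bounds concern worst cases, and no experiments are reported. Finite-budget approximation over general polyhedra is a natural next question.

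## Appendix A: Proof of the Approximation Guarantee

### Appendix A.1. An Inequality for Cone Projections

Write $\operatorname{proj}_K$ for the projection onto a closed convex cone $K$, and $K^\circ$ for its polar. Moreau's (1962) decomposition states that $u=\operatorname{proj}_Ku+\operatorname{proj}_{K^\circ}u$, with orthogonal summands. The reflection

$$R(u)=2\operatorname{proj}_Ku-u$$

therefore preserves norms. It is also nonexpansive, because projections onto convex sets are firmly nonexpansive.

**Lemma 1.** *Let $K=V\mathbb R^k_+$, where $V$ is invertible and $\operatorname{cond}(V^\top V)\le\kappa$. For every $u$,*

$$\|u-\operatorname{proj}_Ku+\operatorname{proj}_K(-u)\|\le\frac{\kappa-1}{\kappa+1}\,\|u\| .$$

The constant is the one in Wielandt's inequality for angles under a linear map.

*Proof.* Write the Moreau decompositions as $u=a+p$ and $-u=b+q$, where $a,b\in K$ and $p,q\in K^\circ$. Put

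$$w=u-a+b,\qquad z=a+b=-(p+q).$$

Then $2u=(p-q)+(a-b)$ and $2w=(p-q)-(a-b)$. Since $a\perp p$ and $b\perp q$,

$$\|u\|^2-\|w\|^2=\langle a-b,p-q\rangle=-\langle a+b,p+q\rangle=\|z\|^2. \tag{4}$$

We have $K^\circ=-V^{-\top}\mathbb R^k_+$. Write

$$a=V\alpha,\qquad b=V\beta,\qquad p=-V^{-\top}\pi,\qquad q=-V^{-\top}\chi .$$

The vectors $\alpha,\beta,\pi,\chi$ are nonnegative, and $\alpha_i\pi_i=\beta_i\chi_i=0$ for every $i$.

There is a diagonal matrix $\Lambda$ with entries in $[-1,1]$ such that

$$\alpha-\beta=\Lambda(\alpha+\beta),\qquad \chi-\pi=\Lambda(\chi+\pi).$$

To see this, fix $i$. If $\alpha_i+\beta_i$ or $\chi_i+\pi_i$ is zero, at most one equation restricts $\Lambda_{ii}$, and it has a solution in $[-1,1]$. Otherwise, complementarity gives $\beta_i=\pi_i=0$ or $\alpha_i=\chi_i=0$, and we take $\Lambda_{ii}=1$ or $-1$, respectively.

Let $T=V\Lambda V^{-1}$. Since $\alpha+\beta=V^{-1}z$ and $\chi+\pi=V^\top z$, we get $a-b=Tz$ and $p-q=T^\top z$. Hence

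$$2w=(T^\top-T)z .$$

Suppose first that $\Lambda$ is a sign matrix. Then $T$ is its own inverse and $\|T\|^2\le\kappa$. The matrix $X=T^\top T$ has inverse $TT^\top$ and spectrum in $[1/\kappa,\kappa]$. Moreover,

$$(T^\top-T)^\top(T^\top-T)=X+X^{-1}-2\,\mathrm{Id},$$

so $\|T^\top-T\|^2\le(\kappa-1)^2/\kappa$. Every admissible $\Lambda$ is a convex combination of sign matrices, so this bound holds in general.

Thus $4\kappa\|w\|^2\le(\kappa-1)^2\|z\|^2$. Substituting (4) gives $(\kappa+1)^2\|w\|^2\le(\kappa-1)^2\|u\|^2$. ∎

### Appendix A.2. Sensitivity Analysis

In this subsection, all projections and inner products in model space refer to $H$. Let

$$K=\{z\in W:a_i^\top z\le0,\ i\in I_0\}.$$

**Lemma 2.** *For any problem of the form (2), the vector $u=(J_0-J_1)h$ lies in $W$. With $\mu=\frac12(J_0+J_1)h$,*

$$s(h)=J_1h+\operatorname{proj}_Ku=\mu+\tfrac12R(u). \tag{5}$$

*Moreover, $\|s(h)-s(h')\|_H^2\le Q(h-h')$ for all $h,h'$.*

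*Proof.* The equalities in (2) define the affine space $J_0h+M^+$. On this space, the objective equals $\frac12\|z-J_0h\|_H^2$ up to a constant. So $J_1h$ is the projection of $J_0h$ onto $J_1h+M^-$, which gives $u\in W$. The feasible set of (2) is $J_1h+M^-+K$. Projecting $J_0h$ onto it gives (5).

Now let $d=h-h'$, and let $\mu_d,u_d$ be the vectors $\mu,u$ associated with $d$. The component of $s(h)-s(h')$ orthogonal to $W$ is $J_0d-PJ_0d$. Since $R$ is nonexpansive, the squared norm of the component in $W$ is at most

$$\big(\|P\mu_d\|_H+\tfrac12\|u_d\|_H\big)^2\le2\|P\mu_d\|_H^2+\tfrac12\|u_d\|_H^2=\|PJ_0d\|_H^2+\|PJ_1d\|_H^2 .$$

Adding the two squared norms gives $Q(d)$. ∎

***Proof of Theorem 1.*** If $I_0$ is empty, then $s=J_0=J_1$ and the claim is immediate.

Otherwise, choose orthonormal coordinates on $W$, and let $N$ have rows $\Delta_{ii}n_i^\top$. Then $K=V\mathbb R_+^{|I_0|}$ with $V=-N^{-1}$, and $V^\top V=(\Delta\Gamma\Delta)^{-1}$. Applying Lemma 1 and taking the infimum over $\Delta$ gives

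$$\|R(u)-R(-u)\|_H\le2\gamma\|u\|_H,\qquad \gamma=\frac{\kappa-1}{\kappa+1}.$$

We have $E(h)=2\|\mu\|_H^2+\frac12\|u\|_H^2$. Since $R$ preserves norms, (5) gives

$$\|s(h)\|_H^2+\|s(-h)\|_H^2=E(h)+\langle\mu,R(u)-R(-u)\rangle_H .$$

The last term has absolute value at most $2\gamma\|\mu\|_H\|u\|_H\le\gamma E(h)$. Finally, $1-\gamma=2/(1+\kappa)$ and $1+\gamma=2\kappa/(1+\kappa)$. ∎

***Proof of Theorem 2.*** The first inequality follows from Theorem 1 and $E(h^*)\ge Q(h^*)=U^2$. The next two follow from Definition 1. It remains to prove $\mathrm{lip}\le U$.

Near $\bar x$, the constraints outside $I$ remain inactive, and those in $I\setminus I_0$ remain active. Linearize $\nabla_yL$ and $g_i$, $i\in I$, at $(\bar x,\bar y,\bar\lambda)$. Let $e(x)$ collect the remainders, evaluated at $(x,\hat y(x),\hat\lambda(x))$. The linearized functions are $C^1$ and the KKT solution is Lipschitz, so

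$$\|e(x)-e(x')\|=o(\|x-x'\|)\qquad\text{as }x,x'\to\bar x .$$

The KKT conditions say that $\hat y(x)-\bar y$ solves (2) with $h=x-\bar x$ and with the remainders added to $Bh$ and $b_i^\top h$. This is a problem of the form (2) in the enlarged parameter $(h,e)$.

Its quadratic form $\tilde Q$ satisfies $\tilde Q(h,0)=Q(h)$, and $\tilde Q^{1/2}$ is a seminorm. Lemma 2 therefore gives

$$\|\hat y(x)-\hat y(x')\|_H\le U\|x-x'\|+o(\|x-x'\|).\qquad∎$$

***Proof of Corollary 1.*** Treat $f$ and the $c_i$ as additional parameters. Lemma 2 shows that $\hat y$ is $U$-Lipschitz. With $u_0=y_0-y_1$ and $u=(J_0-J_1)h$, formula (5) gives

$$\hat y(\bar x+h)-\hat y(\bar x)-s(h)=\tfrac12\big(R(u_0+u)-R(u)-R(u_0)\big).$$

The right side has norm at most $\|u_0\|_H$. Taking $h=\pm\delta h^*$ and using Theorem 1 proves (ii). Letting $\delta\to\infty$ gives the lower bound in (i). ∎

## Appendix B: Proof of the Hardness Results

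### Appendix B.1. A Subspace Lemma

We use the following form of the PCP and parallel repetition theorems (Arora et al., 1998; Raz, 1998; Feige, 1998). A Label Cover instance is a biregular bipartite graph with a map $\pi_e:\Sigma\to\Sigma'$ on each edge. An edge is satisfied if $\pi_e$ sends its left label to its right label. For every $\varepsilon_0>0$, there are fixed alphabets for which it is NP-hard to distinguish these cases:

- **YES:** some labeling satisfies all edges.
- **NO:** every labeling satisfies at most a fraction $\varepsilon_0$ of the edges.

Call a nonzero vector $a$ *$\beta$-peaked* if $\|a\|_\infty\ge\beta\|a\|$.

**Lemma 3.** *For every $0<\beta<1$ there is a finite set $\mathcal L$ with the following property. Given a finite set $\Omega$, whose size is a perfect square, and a rational subspace $\mathcal H\subseteq(\mathbb R^{\mathcal L})^\Omega$, it is NP-hard to distinguish these cases:*

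- *YES: for some $b\in\mathcal H$, every block $b_v$ is a standard basis vector.*
- *NO: every $b\in\mathcal H$ satisfies*

$$\mathbb E_v\big[\|b_v\|^2\,\mathbf 1\{b_v\text{ is }\beta\text{-peaked}\}\big]\le\beta\,\mathbb E_v\|b_v\|^2, \tag{6}$$

*where $v$ is uniform in $\Omega$.*

*Proof.* **Step 1: constants.** Put $C=2/\beta$. Choose $\varepsilon_0$ and an integer $l$ such that

$$\zeta:=\sqrt{\varepsilon_0}+1/l<C^{-7}.$$

This fixes $\Sigma$. Put $d=|\Sigma|^l$ and $\tau=1/(2dC^2)$. Finally, choose an even $k$ so large that $\delta_0=1/(k\tau^4)$ satisfies $\delta_0(1+2d/\beta^2)\le\beta/4$.

**Step 2: construction.** Let $\Omega_0$ be the left vertex set of the Label Cover instance. A *basic test* picks a uniform right vertex and two independent incident edges. Each of their left endpoints is uniform. Two labels of these endpoints pass if their images under the edge maps agree.

In the NO case, any two labelings of $\Omega_0$, one for each endpoint, pass with probability at most $\varepsilon_0$. Indeed, the second edge and the second labeling define a random labeling of the right vertices.

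Let $\Omega=\Omega_0^{k\times l}$ and $\mathcal L=\Sigma^{k\times l}$. A *test* picks a uniform position $(i,j)$ and generates two arrays $u,w\in\Omega$ as follows.

- Outside row $i$, the arrays are equal and uniform.
- At position $(i,j)$, they contain the endpoints of a basic test.
- Their remaining entries in row $i$ are independent and uniform.

The test has two maps $\phi,\psi$ on $\mathcal L$, for $u$ and $w$ respectively. Each keeps all rows other than $i$, applies its edge map to entry $(i,j)$, and discards the rest of row $i$.

The fibers of these maps have size at most $d$. Each of $u,w$ is uniform and independent of $i$. Two distinct labels can have the same image only if they differ in row $i$ alone. Conditional on $u$, or on $w$, this has probability at most $1/k$.

Let $\phi_*$ and $\psi_*$ sum the coordinates of a vector over each fiber. Define

$$\mathcal H=\{b:\ \phi_*b_u=\psi_*b_w\text{ for every test}\}.$$

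The construction has polynomial size. In the YES case, label each array entrywise by a satisfying labeling. The corresponding standard basis vectors form an element of $\mathcal H$.

**Step 3: soundness on every subset.** In the NO case, we claim that for all $S\subseteq\Omega$ and all labelings $A,A':\Omega\to\mathcal L$,

$$\Pr\big[u,w\in S,\ \phi(A(u))=\psi(A'(w))\big]\le\zeta\,\Pr[u\in S]. \tag{7}$$

Condition on $i$ and on the other rows. Let $S'\subseteq\Omega_0^l$ be the resulting section of $S$, and let $\alpha$ be its density.

Fixing also $j$ and the remaining entries leaves a basic test. So the conditional probability in (7) is at most $\varepsilon_0$.

For a second bound, let $f_j$ be the conditional expectation of $\mathbf 1_{S'}$ given coordinate $j$. The functions $f_j-\alpha$ are projections of $\mathbf 1_{S'}$ onto mutually orthogonal subspaces. Hence $\sum_j\operatorname{Var}f_j\le\alpha$. By Cauchy–Schwarz, the conditional probability that $u,w\in S$ is

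$$\frac1l\sum_j\mathbb E\,f_j(u_{ij})f_j(w_{ij})\le\frac1l\sum_j\mathbb Ef_j^2\le\alpha^2+\frac{\alpha}{l}.$$

Since $\min\{\varepsilon_0,\alpha^2+\alpha/l\}\le\zeta\alpha$, averaging proves (7).

**Step 4: decoding.** Suppose that, in the NO case, some $b\in\mathcal H$ violates (6). Write $r_v=\|b_v\|$ and normalize so that $\mathbb Er_v^2=1$. Let $A(v)$ index a coordinate of $b_v$ of largest absolute value.

Let $L_v$ be the set of labels whose coordinates are nonzero and at least $\tau r_v$ in absolute value. Then $|L_v|\le\tau^{-2}$. Call a test *clean at $u$* if $\phi$ is injective on $L_u$, and define *clean at $w$* in the same way. Conditional on an endpoint, the test is unclean there with probability at most $\delta_0$.

Consider the tests for which $b_u$ is $\beta$-peaked, and weight their probabilities by $r_u^2$. Their total weight exceeds $\beta$. If such a test is clean at $u$, then

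$$\big|(\phi_*b_u)_{\phi(A(u))}\big|\ge(\beta-d\tau)r_u\ge\tfrac34\beta r_u. \tag{8}$$

This entry is also a sum of at most $d$ coordinates of $b_w$. By Cauchy–Schwarz, $r_u^2\le2d\,r_w^2/\beta^2$.

Discard three groups of tests:

- those unclean at $u$, of weight at most $\delta_0$;
- those clean at $u$ but unclean at $w$, of weight at most $2d\delta_0/\beta^2$;
- those with $r_w>Cr_u$, of weight at most $C^{-2}\le\beta/4$.

The remaining weight is at least $\beta/2=1/C$.

For a remaining test, consider the fiber of $\psi$ over $\phi(A(u))$. Its coordinates outside $L_w$ contribute at most $d\tau r_w\le\beta r_u/4$ in absolute value, and it contains at most one label of $L_w$. By (8), it contains a label whose coordinate has absolute value at least

$$\beta r_u/2=r_u/C\ge r_w/C^2 .$$

In particular, $\min\{r_u,r_w\}\ge r_u/C$.

When $r_w>0$, at most $C^4$ coordinates of $b_w$ have absolute value at least $r_w/C^2$. Choose $A'(w)$ uniformly among their labels, and arbitrarily if there are none or if $r_w=0$. Each remaining test passes with probability at least $C^{-4}$. Hence some choice of $A'$ satisfies

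$$\mathbb E\big[\min\{r_u^2,r_w^2\}\,\mathbf 1\{\phi(A(u))=\psi(A'(w))\}\big]\ge C^{-7}.$$

Now apply (7) to $S=\{v:r_v^2>\theta\}$ and integrate over $\theta>0$. The same expectation is then at most $\zeta\,\mathbb Er_v^2=\zeta<C^{-7}$, a contradiction. ∎

Instances with $\mathcal H=\{0\}$ are recognizable NO instances, so we may assume that $\mathcal H\ne\{0\}$.

### Appendix B.2. Largest Semi-derivative

We use a standard consequence of Lindeberg's central limit theorem. Let $\xi_i$ be independent copies of a fixed bounded variable with mean zero and variance one. For every $\varepsilon'>0$ and all sufficiently small $\beta$, every unit vector $a$ that is not $\beta$-peaked satisfies

$$\Big|\mathbb E\Big(\sum_ia_i\xi_i\Big)_+^2-\frac12\Big|\le\varepsilon',\qquad\Big|\mathbb E\Big|\sum_ia_i\xi_i\Big|-\sqrt{2/\pi}\Big|\le\varepsilon'. \tag{9}$$

The threshold for $\beta$ does not depend on the length of $a$. These moments converge because the fourth moments of the sums are uniformly bounded.

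***Proof of Theorem 4.*** Fix an integer $q\ge1/\varepsilon$. Let $\xi$ equal $\sqrt{q-1}$ with probability $1/q$, and $-1/\sqrt{q-1}$ otherwise. It has mean zero and variance one, and $\mathbb E\xi_+^2=1-1/q$. Regard it as a function on the uniform space $\{1,\dots,q\}$.

Choose $\beta\le\varepsilon/2$ such that (9) holds with $\varepsilon'=\varepsilon/2$, and apply Lemma 3. For $b\in\mathcal H$, define

$$X_b(v,\omega)=\sum_{i\in\mathcal L}b_v(i)\,\xi(\omega_i),\qquad v\in\Omega,\quad \omega\in\{1,\dots,q\}^{\mathcal L}. \tag{10}$$

Let $\mathcal V=\{X_b:b\in\mathcal H\}$. Its ambient dimension is polynomial. It is a rational subspace because $\sqrt{q-1}\,\xi$ is integer-valued. Also, $\mathbb EX_b^2=\mathbb E_v\|b_v\|^2$.

In the YES case, the basis vectors give $\nu\ge1-1/q$. In the NO case, use (9) on the blocks that are not peaked and (6) on the others. This gives

$$\mathbb E(X_b)_+^2\le\big(\tfrac12+\tfrac\varepsilon2+\beta\big)\,\mathbb EX_b^2$$

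for every $b\in\mathcal H$. ∎

***Proof of Theorem 3(i).*** Choose a rational $t\in[1,\sqrt{\kappa_0}]$ with $\sqrt{1+t^2}>\rho$. Take $\mathcal V$ from Theorem 4. Its projector $\Pi$ is rational and computable in polynomial time. Put $V=\Pi+t(\mathrm{Id}-\Pi)$, and consider

$$\min_y\ \tfrac12\|y-\Pi x\|^2\quad\text{s.t.}\quad V^{-1}y\ge0$$

at $\bar x=0$. Assumption 1 holds, the Hessian is the identity, and $\kappa\le t^2$.

Let $K$ be the feasible cone. Since $\|\operatorname{proj}_Kz\|=\max\{y^\top z:y\in K,\ \|y\|\le1\}$,

$$\mathrm{clm}^2=\max_{0\ne y\in K}\frac{\|\Pi y\|^2}{\|y\|^2}.$$

Write $y=V\lambda$ with $\lambda\ge0$ and $\|\lambda\|=1$, and put $\theta=\|\Pi\lambda\|^2$. The ratio equals $\theta/(\theta+t^2(1-\theta))$, which increases with $\theta$. Hence

$$\mathrm{clm}^2=\frac{\nu}{\nu+t^2(1-\nu)} .$$

As $\varepsilon\to0$, this tends to $1$ in the YES case and to $1/(1+t^2)$ in the NO case. For a sufficiently small fixed $\varepsilon$, the gap in $\mathrm{clm}$ exceeds $\rho$.

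A direction within a factor $\rho$ of optimal would also distinguish the cases, because $s(h)$ is computable in polynomial time. ∎

***Proof of Corollary 2.*** Use the same $V$, with rows $v_i^\top$ and with $t^2$ close to $\kappa_0$. The two protected points are $(1,0)$ with label $+1$ and $(-1,0)$ with label $-1$. The attacker's points are $(1,v_i)$, all with label $+1$.

The SVM has weight vector $(1,0)$ and intercept zero. The protected points have multiplier $\frac12$, and the others are degenerate. The constraint gradients are independent because $V$ is invertible. The space $M^+$ fixes the first weight and the intercept, and the Hessian is the identity on it. So Assumption 1 holds with $\kappa\le t^2$.

Only the first coordinate $h_i$ of the perturbation of point $i$ enters (2). That problem reduces to $\min\{\frac12\|z\|^2:Vz\ge-h\}$. Convex duality gives

$$\|s(h)\|=\max\{-\lambda^\top h:\lambda\ge0,\ \|V\lambda\|\le1\}.$$

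Therefore

$$\mathrm{clm}^2=\max_{0\ne\lambda\ge0}\frac{\|\lambda\|^2}{\|V\lambda\|^2}=\frac1{\nu+t^2(1-\nu)} .$$

The limits in the two cases of Theorem 4 are $1$ and $2/(1+t^2)$. ∎

### Appendix B.3. Lipschitz Modulus

***Proof of Theorem 3(ii) and (iii).*** We reduce from MAX-CUT. Given a graph on $\{1,\dots,k\}$ with edge set $\mathcal E$ and an integer $c_0\ge1$, define

$$f(w)=\sum_{ij\in\mathcal E}|w_i-w_j|-(2c_0-1)|w_0|-k\sum_{i=1}^k\big(|w_i-w_0|+|w_i+w_0|-2|w_0|\big).$$

The last bracket equals $2(|w_i|-|w_0|)_+$. So clipping each $w_i$ to $[-|w_0|,|w_0|]$ does not decrease $f$. On this cube the first sum is convex, and its maximum is $2|w_0|$ times the size of a maximum cut.

Thus $f$ takes a positive value if and only if there is a cut of size at least $c_0$. Using $|a|=a_++(-a)_+$, write $f(w)=e^\top(Fw)_+$ with an integer vector $e$ and an integer matrix $F$.

Choose a rational $\sigma\in(\kappa_0^{-1/2},1)$ with $\sqrt{1+\sigma^{-2}}>\rho$. The data are $x=(x_1,w)$, and the model is $y=(y_1,y_2,z)$. For small $\eta>0$, put $Dx=(x_1,0,\eta Fw)$ and consider

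$$\min_y\ \tfrac12\|y-Dx\|^2\quad\text{s.t.}\quad z\ge0,\qquad \pm y_1\le\sigma(y_2+\eta\,e^\top z)$$

at $\bar x=0$. The two wedge constraints have normals $n_\pm=(\pm1,-\sigma,-\sigma\eta e)$, and all the normals are independent.

At $\eta=0$, the Gram matrix of the unit normals has eigenvalues $2/(1+\sigma^2)$, $2\sigma^2/(1+\sigma^2)$ and $1$. Its condition number is $\sigma^{-2}<\kappa_0$. So $\kappa\le\kappa_0$ for small $\eta$.

Without the wedge constraints, the solution is $(x_1,0,\eta(Fw)_+)$. Hence both wedge constraints are slack at the true solution exactly when

$$|x_1|<\sigma\eta^2f(w). \tag{11}$$

If a large cut exists, (11) defines a nonempty open cone on which $\hat y_1=x_1$. Thus $\mathrm{lip}\ge1$.

Otherwise, every active set $\mathcal A$ contains a wedge constraint. The solution is $P_{\mathcal A}Dx$, where $P_{\mathcal A}$ projects onto the orthogonal complement of the active normals. This complement is orthogonal to $n_+$ or $n_-$, so

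$$\|P_{\mathcal A}D\|\le\sqrt{1-\|n_+\|^{-2}}+\eta\|F\| .$$

A continuous selection of finitely many linear maps is Lipschitz with constant at most their largest norm. So the right side bounds $\mathrm{lip}$.

As $\eta\to0$, this bound tends to $(1+\sigma^{-2})^{-1/2}<1/\rho$. All errors are $O(\eta(\|e\|+\|F\|))$, so an $\eta$ of polynomial bit length suffices. This proves (ii).

For (iii), take $\sigma=2^{-\lceil p^c\rceil-2}$. Both $\sigma$ and a suitable $\eta$ still have polynomial bit length. ∎

### Appendix B.4. Model-Targeted Descent

***Proof of Theorem 5.*** Choose an integer $q$ and a rational $\eta>0$ such that

$$\frac{1-1/q-\eta^2}{2+\eta^2}\ge\frac12-\varepsilon .$$

Apply Lemma 3 with a small $\beta$, specified below. For $b\in\mathcal H$, write $r(b)=(\mathbb E_v\|b_v\|^2)^{1/2}$. Define three random variables, each linear in $b$ and with second moment $r(b)^2$.

- $X_b$ is given by (10) with $\xi$ a uniform sign.
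- $Y_b$ is given by (10) with $\xi=\pm q$, each with probability $1/(2q^2)$, and $\xi=0$ otherwise.
- $Z_b=|\Omega|^{-1/2}\sum_{v,i}\epsilon_{v,i}\,b_v(i)$, where the $\epsilon_{v,i}$ are four-wise independent uniform signs.

Such signs can be constructed on a uniform sample space of polynomial size (Alon et al., 1986). We have $\mathbb EZ_b^4\le3r(b)^4$, so Hölder's inequality gives $\mathbb E|Z_b|\ge r(b)/\sqrt3$.

Place the three variables on the product of their uniform sample spaces, and regard them as vectors of equal length. Let $\Pi$ project onto the rational subspace $\{(X_b,Y_b,\eta Z_b):b\in\mathcal H\}$. Consider

$$\min_y\ \tfrac12\|y-\Pi x\|^2\quad\text{s.t.}\quad y\ge-\Pi x$$

at $\bar x=0$, with target $y^*=(\mathbf 1,-\mathbf 1,-\eta\mathbf 1)$. The solution is the coordinatewise absolute value $\hat y(x)=|\Pi x|$. Assumption 1 holds, the Hessian is the identity, and $\kappa=\mathrm{lip}=1$.

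If $\Pi x=(X_b,Y_b,\eta Z_b)\ne0$, then

$$\frac{\langle y^*,\hat y(x)\rangle}{\|y^*\|\,\|\Pi x\|}=\frac{\mathbb E|X_b|-\mathbb E|Y_b|-\eta^2\,\mathbb E|Z_b|}{(2+\eta^2)\,r(b)} . \tag{12}$$

In the YES case, the basis vectors give $r(b)=1$, $\mathbb E|X_b|=1$, $\mathbb E|Y_b|=1/q$ and $\mathbb E|Z_b|\le1$. So (12) is at least $\frac12-\varepsilon$. Since $DG(0)(h)=-\langle y^*,\hat y(h)\rangle/\|y^*\|$, the unit vector along $(X_b,Y_b,\eta Z_b)$ gives case (i).

For the NO case, choose $\varepsilon'$ and then $\beta$ so that (9) holds for both laws of $\xi$ and $2\varepsilon'+\sqrt\beta<\eta^2/\sqrt3$. The blocks that are not peaked contribute at most $2\varepsilon' r(b)$ to $\mathbb E|X_b|-\mathbb E|Y_b|$. By (6) and Cauchy–Schwarz, the peaked blocks contribute at most $\sqrt\beta\,r(b)$.

Hence (12) is negative, and $\langle y^*,\hat y(x)\rangle\le0$ for all $x$. It follows that

$$G(x)^2=\|\hat y(x)\|^2-2\langle y^*,\hat y(x)\rangle+\|y^*\|^2\ge G(0)^2,$$

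which is case (ii). ∎

## Appendix C: Spectral Sensitivity Algorithm

**Algorithm 1.**

*Input:* a learning model (1), pristine data $\bar x$, and a KKT pair satisfying Assumption 1.

1. Form (2), making $H$ positive definite as in Section 3.1.
2. Compute $J_0$ from the linear KKT system without the constraints in $I_0$.
3. Compute $J_1$ from the linear KKT system with those constraints as equalities.
4. Compute $P$, and then the largest eigenvalue $U^2$ and a unit eigenvector $h^*$ of $J_0^\top HJ_0+(PJ_1)^\top H(PJ_1)$.
5. Solve (2) for $h^*$ and for $-h^*$. Keep the direction whose solution has the larger Hessian norm.

*Output:* the bound $U\ge\mathrm{lip}$, and a unit direction $h$ with $\|s(h)\|_H\ge U/\sqrt{1+\kappa}$.
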